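# Optimal Confidence Intervals for Overlapping Options without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

An option can be learned without knowing its duration or reward distribution by estimating the stationary distribution of an associated Markov chain. When options overlap, the rows of this chain are sampled very unevenly. Existing confidence intervals pay for the least sampled row, for a condition number, or for the number of states. We determine what has to be paid. Our method adds to the empirical chain one random spanning tree, drawn from the data by cycle popping. This makes the estimated stationary distribution exactly unbiased. We then optimize the gain over a Hellinger ball whose squared radius, summed over all rows, is $O(\log(1/\delta))$. The ball need not contain the true chain, yet the interval is valid for every unichain model at every sample size. After an explicit burn-in it is locally minimax optimal for every allocation of samples, up to universal constants and an additive $2\delta$. Reversibility, aperiodicity, and knowledge of a horizon or mixing time are not required.

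## 1 Introduction

Optimistic learning with options [1] needs confidence intervals for what each option achieves. SUCRL [2] builds them from known tail parameters. Fruit, Pirotta, Lazaric and Brunskill [3] removed this requirement. Their algorithm FSUCRL turns each option into a Markov chain and bounds its stationary distribution using samples of its rows. Its regret bound has an extra term involving condition numbers and the smallest stationary probability, which they suggested may be unavoidable. They also observed that FSUCRL can do far better than this bound when options share state-action pairs. Both points lead to one question. Given $N_x$ samples of each row $x$ of an unknown chain, how narrow can a valid interval for its gain be?

Earlier work answers parts of this question. Fully empirical intervals for a stationary distribution are known for one trajectory of a reversible [4] or ergodic [5] chain. Like FSUCRL, they combine entrywise estimates with perturbation bounds. Likelihood-ratio tests are optimal as $\delta\to0$, but the threshold in [6] has a term of order $S^2\log t$ for $S$ states and $t$ steps. Recent data-dependent inequalities [7, 8] use regeneration along a trajectory. Instance-dependent bounds for policy evaluation [9, 10, 11] use a known horizon or discount. Empirical likelihood [12] needs only one degree of freedom asymptotically, but its finite-sample version for policy evaluation [13] pays a complexity term. One obstacle is that the empirical model gives biased values [14]. Its bias can exceed its standard error by a power of $S$ (Sect. 5).

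In this paper we remove the bias exactly and show that $O(1)$ degrees of freedom then suffice in finite samples (Thm. 1). The resulting interval competes with every valid procedure, for arbitrarily uneven counts above a burn-in (Thm. 2). For options we give explicit upper and lower bounds with matching leading terms (Thm. 3). Our results concern confidence intervals; we do not prove a new regret bound.

Several ingredients come from elsewhere. The tree sampler is due to Wilson and Propp [15]. Dereziński, Warmuth and Hsu [16] debiased least squares by adding a small determinantal sample to an i.i.d. one, and Lem. 2 is a Markov chain analogue of their result. Random weights go back to the Bayesian bootstrap [17]. We use the Talagrand–Maurey concentration inequality [18], the Hellinger modulus of Donoho and Liu [19], and a local benchmark in the style of [20].

## 2 Preliminaries

**Options as Markov chains.** Let $\mathcal X$ be a set of $S$ states and $\mathcal E$ a finite set of outcomes. An outcome $e$ has a reward $R(e)\in[0,1]$ and a next state $y(e)\in\mathcal X$. A *model* $K$ assigns to each state $x$ a distribution $K_x$ on $\mathcal E$, called its row. Let $P$ be the induced transition matrix and $B$ the largest support size of a row.

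**Assumption 1.** *$P$ has a single recurrent class.*

We write $\mathcal M$ for the set of such models. Each has a unique stationary distribution $\mu$ and a gain $\rho(K)=\sum_x\mu(x)K_xR$.

For an option with start state $s_o$ and policy $\pi_o$, the set $\mathcal X$ consists of its inner states. An outcome records the reward, the next MDP state, and whether the option stopped. As in [3], we set $y(e)=s_o$ for stopping outcomes. Then $\rho$ is the expected total reward of the option divided by its expected duration $\bar\tau$. Other choices of $R$ give $1/\bar\tau$ and $p(s'|s_o,o)/\bar\tau$. These are all the quantities in the optimality equation for options.

**Samples.** Whenever any option plays $\pi_o(x)$ in $x$, the learner obtains a sample from $K_x$, drawing the stopping coin itself if needed. We view the samples of each row as the top of an infinite i.i.d. stack, with independent stacks. The learner fixes *quotas* $N_x>0$ before seeing these samples. The rule that collects the samples may be adaptive.

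An interval procedure is *honest* if it contains $\rho(K)$ with probability at least $1-\delta$ for every $K\in\mathcal M$. For $Q\in\mathcal M$, let $w^*_N(Q)$ be the infimum of all $w$ such that some honest procedure, reading at most $N_x$ samples of row $x$, has width at most $w$ with probability at least $1-\delta$ under $Q$. This procedure may be tailored to $Q$.

**Local quantities.** Let $Z=(I-P+\mathbf 1\mu)^{-1}$, so that $u=Zf$ solves $u-Pu=f-\mu f$. The bias $h$ is $Z$ applied to the mean rewards, and $\mathrm{sp}$ denotes maximum minus minimum. Define

$$V(x)=\mathrm{Var}_{K_x}(R+h\circ y),\qquad W=\sum_x\frac{\mu(x)^2V(x)}{N_x},\qquad n=\min_x\frac{N_x}{\mu(x)},$$

$$\kappa_x=\mathrm{sp}(Z\mathbf 1_x),\qquad \bar\kappa=2+\sum_x\kappa_x,\qquad \Gamma^2=\max_{x,x'}\sum_z\big(Z(x,z)-Z(x',z)\big)^2\frac{V(z)}{N_z}.$$

Here $W$ is the Cramér–Rao variance of the gain and $n$ is an effective trajectory length. In an irreducible chain, $\kappa_x$ is $\mu(x)$ times the largest expected hitting time of $x$, a classical condition number [21]. Distances between models are measured by

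$$H_x^2=\sum_e\Big(\sqrt{Q_x(e)}-\sqrt{Q'_x(e)}\Big)^2,\qquad d(Q,Q')^2=\sum_xN_xH_x^2 .$$

Throughout, $0<\delta\le1/40$, the letters $c,C$ denote universal positive constants, and

$$k=\lceil16\log(2/\delta)\rceil,\qquad r^2=720\log(1/\delta),\qquad\lambda=\log(SB/\delta).$$

## 3 Parameter-free Intervals by Cycle Popping

### 3.1 Random Spanning Trees Associated to Options

**The tree formula.** A *tree* is a pair $(F,x_0)\in\mathcal E^{\mathcal X}\times\mathcal X$ such that the arrows $x\to y(F_x)$, $x\ne x_0$, form a spanning tree directed towards $x_0$. It holds one outcome in every row, including the root. For a nonnegative array $\Lambda=(\Lambda_x(e))$, let

$$\Theta(\Lambda)=\sum_{(F,x_0)}\prod_x\Lambda_x(F_x).$$

The Markov chain tree theorem [22] says that $\Theta(K)>0$ exactly when $K\in\mathcal M$, and that the root has distribution $\mu$ under the law

$$\mathsf T_K(F,x_0)=\prod_xK_x(F_x)\big/\Theta(K).$$

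When $\Theta(\Lambda)>0$, we write $\mu(\Lambda)$ and $\rho(\Lambda)$ for the stationary distribution and gain obtained by normalizing its rows.

**Sampling a tree.** The procedure POP [15] takes a finite stack for each row and makes attempts $i=1,2,\dots$ In attempt $i$, each sample that reaches the top of its stack is marked with probability $2^{-i}$. An unmarked top sample $e$ of row $x$ is an arrow $x\to y(e)$. A marked sample has no arrow.

While the arrows contain a cycle, possibly a self-loop, POP discards the samples on that cycle. When no cycle remains, it returns the top samples if exactly one is marked, with that row as the root. Otherwise it discards them and starts the next attempt. It fails if a stack runs out.

**Lemma 1.** *Suppose the stack sizes are independent of their contents.*

*(a) Given success, the output of POP has law $\mathsf T_K$ and is independent of the other samples in the stacks.*

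*(b) If the sizes are Poisson with means at least $C(\kappa_x+\mu(x)\bar\kappa)\log^2(S\bar\kappa)$, then POP succeeds with probability at least $0.99$.*

**Removing the bias.** Let $\omega=\min(1,\xi)^2$ with $\xi$ standard exponential, so that $\bar\omega=\mathbb E\omega=2-4/e>1/2$. Let $\omega^\star$ have the size-biased law of $\omega$. Take $\mathrm{Poisson}(N_x/\bar\omega)$ samples of row $x$ and give them independent weights distributed as $\omega$. From now on, $\Lambda_x(e)$ is the total weight of outcome $e$ in row $x$. Thus $\mathbb E\Lambda_x=N_xK_x$.

A *weighted tree* $T$ is the array that puts independent weights $\omega^\star$ on the outcomes of a tree drawn from $\mathsf T_K$.

**Lemma 2.** *If $T$ is a weighted tree independent of $\Lambda$, then for all quotas*

$$\mathbb E\,\mu(\Lambda+T)=\mu(K),\qquad\mathbb E\,\rho(\Lambda+T)=\rho(K).$$

### 3.2 Optimism over a Small Ball

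> **Input:** confidence $\delta$, quotas $(N_x)$, stacks of samples.
>
> 1. Form the weighted counts $\Lambda$.
> 2. From further samples, form $k$ blocks with $\mathrm{Poisson}(N_x/k)$ samples of each row $x$. Run POP on each block. Let $J$ be the set of successes and $(T_j)_{j\in J}$ the resulting weighted trees.
> 3. Return $[0,1]$ if $|J|<3k/4$, or if some row $x$ has total weight below $N_x/2$ in $\Lambda$, needs more than $4N_x$ samples, or needs more samples than were collected.
> 4. For $j\in J$, let $Q_j$ be $\Lambda+T_j$ with normalized rows, let $\mathcal B_j=\{Q\in\mathcal M:d(Q,Q_j)\le r\}$, and set
> $$I_j=\Big[\inf_{\mathcal B_j}\rho-\delta,\ \sup_{\mathcal B_j}\rho+\delta\Big].$$
> 5. Return the convex hull $I$ of the points that lie in more than half of the $I_j$.

Figure 1: The confidence interval.

Any two points kept in step 5 lie in a common $I_j$. Hence $|I|\le\max_j|I_j|$.

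**Closed form.** Step 4 is a non-convex optimization. The next lemma gives a polynomial-time substitute. Let $m(Q)=\sup\{|\rho(Q')-\rho(Q)|:Q'\in\mathcal M,\ d(Q,Q')\le r\}$.

**Lemma 3.** *Let $Q\in\mathcal M$ satisfy $N_x\ge36r^2\kappa_x(Q)$ for all $x$. Then, with all quantities evaluated at $Q$,*

$$m(Q)\le\phi_r(Q):=4r\sqrt W+\frac{4r^2}{n}\big(1+\mathrm{sp}(h)+36r\Gamma\big).$$

The *closed-form version* replaces $I_j$ by $\rho(Q_j)\pm(\phi_r(Q_j)+\delta)$, or by $[0,1]$ if the condition fails. It needs at most $k$ matrix inversions.

## 4 Theoretical Analysis

**Theorem 1.** *For all quotas, both versions of the interval are honest.*

The proof has three steps. By Lem. 2, the fitted gain is at least $\rho-\delta$ with probability at least $\delta$. An exchangeability argument shows that a similar bound holds conditionally on most trees. Finally, the random weights give $\Lambda$ dimension-free concentration, so typical data lie within distance $O(\sqrt{\log(1/\delta)})$ of any event that likely.

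To state optimality, let $\mathcal N(K)$ be the set of $Q\in\mathcal M$ whose rows are supported within those of $K$ and satisfy

$$\Big(\sqrt{Q_x(e)}-\sqrt{K_x(e)}\Big)^2\le C_1\lambda/N_x\qquad\text{for all }x,e,$$

where $C_1\ge720$ is universal. These are the models within entrywise sampling error of $K$.

**Theorem 2.** *Let $K\in\mathcal M$ and suppose that*

$$N_x\ge C\big(\kappa_x+\mu(x)\bar\kappa\big)\log^3(SB\bar\kappa/\delta)\qquad\text{for all }x.\tag{1}$$

*If $4N_x$ samples of each row are available, then with probability at least $1-\delta$ the interval of Fig. 1 satisfies*

$$|I|\ \le\ 2\max_{j\in J}w^*_{N/2880}(Q_j)+2\delta\ \le\ 2\sup_{Q\in\mathcal N(K)}w^*_{N/2880}(Q)+2\delta .$$

No higher-order term is omitted, and the constants do not depend on the chain or the allocation. The term $2\delta$ is negligible at the inverse-polynomial confidence levels used in regret minimization. For options we also have a bound in the true parameters.

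**Theorem 3.** *Let $K$ be the model of an option whose expected time to stop is at most $L$ from every inner state. Suppose that $N_x\ge CL^2SB\log^3(LSB/\delta)$ for all $x$, and that $4N_x$ samples of each row are available. Then with probability at least $1-\delta$, both versions satisfy*

$$|I|\le C\sqrt{W\log(1/\delta)}+\frac{CL\sqrt{SB}\,\lambda}{n}+2\delta .$$

*Conversely,*

$$w^*_{4N}(K)\ge c\sqrt{W\log(1/\delta)}-\frac{CL\log(1/\delta)}{n}.$$

**Comparison to FSUCRL.** Up to logarithms, the first version of FSUCRL uses a radius of order $\kappa\sqrt{B/\min_xN_x}$, where $\kappa$ is an $\ell_1$ condition number. The second optimizes over an entrywise box. For large samples its width is at least of order $\sum_x\mu(x)\sqrt{V(x)/N_x}$. The optimal width replaces this sum by the root of the sum of squares, which can be $\sqrt S$ times smaller.

If $N_x=t\mu(x)$, as when the option is run alone for about $t$ steps, then $W=\mu V/t$ is the variance in the central limit theorem. Condition (1) then holds once $t$ exceeds the largest hitting time by logarithmic factors. Rare states therefore delay the interval but do not inflate its leading term. If other options supply polynomially many samples of those states, Thm. 3 removes the delay too, however small $\min_x\mu(x)$ is. This is the kind of overlap that [3] observed in the four-rooms maze, where $\min_x\mu(x)$ was below $10^{-9}$.

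**Comparison to SUCRL.** SUCRL uses only complete executions of the option and needs its tail parameters. Our interval uses shared samples and needs no parameters. Moreover, the balls $\mathcal B_j$ do not depend on $R$. Thm. 1 thus applies to any fixed reward, even an unknown one. In particular it applies, after rescaling, to the reward that adds the optimal bias when the option stops. This is the reward for which optimism is needed in the optimality equation.

**The burn-in.** In an irreducible chain, move mass $1/N_x$ of row $x$ to the state from which $x$ is hardest to reach. With constant probability this leaves $N_x$ samples unchanged, but it multiplies the mean return time to $x$ by at least $1+(\kappa_x-1)/N_x$. So order $\kappa_x$ samples are needed just to know $\mu(x)$ within a constant factor. We do not claim that (1) is necessary for each particular reward.

## 5 A Worked Example

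Consider a corridor of $S$ states whose end is redirected to its start. Each step stays in place with reward 1 or advances with reward 0, with probability $1/2$ each. Then $\rho=1/2$ and $\kappa_x\le2$. Take $N_x=N=\lceil\sqrt S\rceil$ and $\delta=1/S$, and let $S\to\infty$.

If the advance probabilities are $q_x$, the gain is $1-S/\sum_xq_x^{-1}$. An entrywise box allows all $q_x$ to move together, so its width is at least of order $N^{-1/2}\asymp S^{-1/4}$.

Shrinking the confidence set around the ordinary empirical chain is not enough. Write $\hat q_x=1/2+\varepsilon_x$. Then $1/\hat q_x=2-4\varepsilon_x+(8+o(1))\varepsilon_x^2$ uniformly with high probability. Also $\sum_x\varepsilon_x=O_P(\sqrt{S/N})$ and $\sum_x\varepsilon_x^2\sim S/(4N)$. The empirical gain is therefore off by $(1+o(1))/(2N)\asymp S^{-1/2}$.

For $Q\in\mathcal N(K)$, the bias changes by $O(\sqrt{\lambda/N})$ between neighbouring states. Also $V$ and $\kappa_x$ are bounded, $n\asymp SN$, and $\Gamma^2=O(S/N)$. With probability at least $1-\delta$, step 3 is passed and all $Q_j$ lie in $\mathcal N(K)$ (App. C). Lem. 3 then gives $|I|=\widetilde O(S^{-3/4})$. This matches the standard error $\sqrt W=1/(2\sqrt{SN})$.

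## 6 Conclusions

One random spanning tree makes the empirical chain unbiased, and this permits a confidence ball whose radius does not depend on the size of the chain. The resulting interval is locally optimal however unevenly the rows are sampled, once (1) holds.

Three limitations remain. The constants are large. Thm. 2 concerns the exact optimization in step 4, whose complexity we do not know. Finally, the quotas must be fixed before their samples are seen, or chosen from a fixed list at the cost of a union bound. Allowing fully adaptive quotas is the main step towards using these intervals inside FSUCRL.

## A Cycle Popping

We use Wilson's theorem [15]. Consider independent i.i.d. stacks of arrows, with a sink that is reachable from every state. Then cycle popping ends almost surely, and the discarded entries do not depend on the order of popping. The final arrows are independent of the discarded entries. They form a spanning tree directed to the sink, with probability proportional to the product of their probabilities.

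In one attempt of POP, a marked sample is an arrow to an auxiliary sink, and outcomes with the same next state are parallel arrows.

### A.1 Proof of Lemma 1

(a) Extend the stacks to infinite ones. In an attempt with marking probability $\varepsilon$, a final configuration with one mark has weight $\varepsilon(1-\varepsilon)^{S-1}\prod_xK_x(F_x)$. Hence, given the index of the successful attempt and all discarded samples, the output has law $\mathsf T_K$. The unread samples are still i.i.d. and independent of these.

The output takes exactly one sample from each row. So success on the finite stacks depends only on their sizes and on the numbers of discarded samples. This proves (a).

(b) Let $G_\varepsilon(x)=\sum_{t\ge0}(1-\varepsilon)^tP^t(x,x)$ and $u=Z\mathbf 1_x$. Substituting $\mathbf 1_x=\mu(x)+u-Pu$ gives

$$1\le G_\varepsilon(x)=\frac{\mu(x)}\varepsilon+u(x)-\varepsilon\sum_{t\ge1}(1-\varepsilon)^{t-1}P^tu(x)\le\frac{\mu(x)}\varepsilon+\kappa_x .\tag{2}$$

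Since the order of popping is irrelevant, we may first follow arrows from $x$ to the sink, popping cycles as they close. This traces a walk that is killed with probability $\varepsilon$ per step, and row $x$ is never popped afterwards. So the attempt uses a geometric number of samples of row $x$, with mean $G_\varepsilon(x)$. Row $x$ ends marked exactly when the walk is killed at $x$, which has probability $\varepsilon G_\varepsilon(x)$.

By (2), the expected number of marks is at most $1+\varepsilon\bar\kappa$. There is always at least one, so the attempt is rejected with probability at most $\varepsilon\bar\kappa$.

Let $i_0=\lceil\log_2(300\bar\kappa)\rceil$, and run attempts $1,\dots,i_0$ regardless of earlier successes. The last is rejected with probability at most $1/300$. Except with probability $1/300$, each of the $Si_0$ geometric variables is at most $1+\log(300Si_0)$ times its mean. For row $x$ these means sum to at most $1200\bar\kappa\mu(x)+i_0\kappa_x$. For $C$ large, the total use of each row is then at most half its Poisson mean.

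Taking $\varepsilon=1/\bar\kappa$ in (2) shows that $\kappa_x+\mu(x)\bar\kappa\ge1$. So all stack sizes exceed half their means, except with probability $1/300$. ∎

### A.2 Proof of Lemma 2

The Mecke formula for Poisson processes gives, for bounded $g$,

$$\mathbb E[\Lambda_x(e)g(\Lambda)]=N_xK_x(e)\,\mathbb E[g(\Lambda+\omega^\star\mathbf 1_{(x,e)})].$$

Apply it once in each row and sum over trees:

$$\mathbb E[\Theta(\Lambda)g(\Lambda)]=\Big(\prod_xN_x\Big)\Theta(K)\,\mathbb E[g(\Lambda+T)].\tag{3}$$

Let $\Theta_R(\Lambda)=\sum_{(F,x_0)}R(F_{x_0})\prod_x\Lambda_x(F_x)$. By the tree theorem, $\rho=\Theta_R/\Theta$ where $\Theta>0$. Also $\Theta_R=0$ where $\Theta=0$.

Take $g=\rho\,\mathbf 1\{\Theta>0\}$. The left side of (3) is then $\mathbb E\Theta_R(\Lambda)$, which equals $(\prod_xN_x)\Theta_R(K)$ because the rows are independent. Hence $\mathbb E\rho(\Lambda+T)=\rho(K)$. Replacing $R(F_{x_0})$ by $\mathbf 1\{x_0=z\}$ proves the claim for $\mu(z)$. ∎

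## B Proof of Theorem 1

### B.1 Concentration of the weighted counts

For a set $\mathcal A$ of nonnegative arrays, let $\mathrm{dist}(\Lambda,\mathcal A)=\inf_{\Lambda'\in\mathcal A}\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2$, with entrywise square roots.

**Lemma 4.** *For every Borel set $\mathcal A$ and $t>0$,*

$$\mathbb P(\Lambda\in\mathcal A)\;\mathbb P\big(\mathrm{dist}(\Lambda,\mathcal A)^2\ge t\big)\le e^{-t/36}.$$

*Proof.* Let $\xi$ be a vector of independent variables with density $e^{-|s|}/2$. Let $U(s)=s^2/36$ for $|s|\le4$ and $U(s)=\frac29(|s|-2)$ otherwise. Maurey's form of Talagrand's inequality [18] states that for every Borel set $\mathcal D$,

$$\mathbb P(\xi\in\mathcal D)\;\mathbb P\Big(\inf_{\xi'\in\mathcal D}\sum_iU(\xi_i-\xi'_i)\ge t\Big)\le e^{-t}.$$

We only use that $U(s)\ge\min(s^2,1)/36$.

The entries of $\Lambda$ are independent. The entry of a cell $b=(x,e)$ is a sum of $\mathrm{Poisson}(\nu_b)$ weights, where $\nu_b=N_xK_x(e)/\bar\omega$. Cells with $\nu_b=0$ are identically zero. For the others and a large integer $M$, choose $a_b\ge0$ with $e^{-a_b}/2=\nu_b/M$. Put $\psi(s)=\min(1,\max(s,0))$ and

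$$\Lambda^M_b(\xi)=\sum_{i=1}^M\psi(\xi_{b,i}-a_b)^2 .$$

By memorylessness, this is a sum of $\mathrm{Binomial}(M,\nu_b/M)$ independent copies of $\omega$. The triangle inequality in $\mathbb R^M$ gives

$$\Big\|\sqrt{\Lambda^M(\xi)}-\sqrt{\Lambda^M(\xi')}\Big\|_2^2\le\sum_{b,i}\min\big((\xi_{b,i}-\xi'_{b,i})^2,1\big).$$

Taking $\mathcal D=\{\xi:\Lambda^M(\xi)\in\mathcal A\}$ proves the claim for $\Lambda^M$. As $M\to\infty$, the law of $\Lambda^M$ converges to that of $\Lambda$ in total variation. ∎

### B.2 Conditioning on the tree

Changing the tree changes every row, so Lem. 4 does not control its effect. Instead we show that $\Lambda$ already contains many trees that are exchangeable with the added one. Let $q$ be the probability that POP succeeds on one block.

**Lemma 5.** *Suppose $q\ge1/2$ and $\mathbb P(\Lambda+T\in\mathcal A)\ge\delta$. Call a value of $T$ bad for $\mathcal A$ if $\mathbb P(\Lambda+T\in\mathcal A\mid T)<\delta/(2k)$. Then the probability $\beta$ that $T$ is bad is at most $1/8$.*

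*Proof.* Select each sample in $\Lambda$ with probability equal to its weight. Assign each selected sample to one of $k$ groups uniformly at random. By Poisson thinning, the groups and the unselected samples are independent. Each group has $\mathrm{Poisson}(N_x/k)$ samples of row $x$, with independent weights distributed as $\omega^\star$.

Run POP on each group, ignoring the weights. Let $J'$ be the set of successes and let $T'_j$, $j\in J'$, be the outputs with their weights. Write

$$\Lambda=\Lambda^0+\sum_{j\in J'}T'_j .$$

By Lem. 1(a), given $J'$ and $\Lambda^0$, the arrays $T$ and $(T'_j)_{j\in J'}$ are i.i.d. weighted trees. Exchanging $T$ with $T'_j$ leaves $\Lambda+T$ unchanged. Therefore

$$\mathbb P(\Lambda+T\in\mathcal A,\ j\in J',\ T'_j\text{ bad})=\mathbb P(\Lambda+T\in\mathcal A,\ j\in J',\ T\text{ bad})\le\frac\delta{2k}.$$

The probability that no group yields a bad tree is $(1-q\beta)^k$. Summing over $j$ gives $\delta\le\delta/2+e^{-k\beta/2}$. Hence $\beta\le2\log(2/\delta)/k\le1/8$. ∎

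### B.3 Gathering the terms

Define all random objects on the infinite stacks. A shortage of samples can only replace the output by $[0,1]$.

If $q<1/2$, Hoeffding's inequality gives $\mathbb P(|J|\ge3k/4)\le e^{-k/8}\le\delta$, and we are done. So assume $q\ge1/2$, and let

$$\mathcal A^+=\{\Theta>0,\ \rho\ge\rho(K)-\delta\},\qquad\mathcal A^-=\{\Theta>0,\ \rho\le\rho(K)+\delta\}.$$

The variable $\rho(\Lambda+T)$ lies in $[0,1]$ and has mean $\rho(K)$. Hence $\Lambda+T$ belongs to each of these sets with probability at least $\delta$.

Call a tree *good* if it is bad for neither set. By Lem. 5, a tree is good with probability at least $3/4$. Given $J$, the trees $T_j$ are i.i.d. and independent of $\Lambda$. If $|J|\ge3k/4$, more than half of them are good, except with probability $e^{-3k/32}\le\delta/2$.

Fix a good $T_j$ and a sign. Apply Lem. 4 with $t=r^2/4$ to the set $\{\Lambda':\Lambda'+T_j\in\mathcal A^\pm\}$. Except with probability $(2k/\delta)\delta^5$, this set contains an array $\Lambda'$ with $\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2^2<r^2/4$. A union bound over trees and signs costs $4k^2\delta^4$, which is at most $\delta/2$ for $\delta\le1/40$.

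Adding $T_j$ to both arrays does not increase their distance. To normalize the rows, note that nonzero vectors $a,b$ at angle $\theta\le\pi/2$ satisfy

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|^2=2(1-\cos\theta)\le2\sin^2\theta\le\frac{2\|a-b\|^2}{\|a\|^2}.$$

Apply this to the square roots of the rows of $\Lambda+T_j$ and $\Lambda'+T_j$. Step 3 ensures $\|a\|^2\ge N_x/2$. So the normalization of $\Lambda'+T_j$ lies in $\mathcal B_j$.

It follows that $\rho(K)\in I_j$ for every good tree, and hence $\rho(K)\in I$. By Lem. 3 the same holds for the closed-form version. ∎

## C Proof of Theorem 2

**Lemma 6.** *If $N_x\ge r^2$ for all $x$, then $m(Q)\le w^*_{N/2880}(Q)$ for every $Q\in\mathcal M$.*

*Proof.* Let $I'$ be an honest interval that reads at most $N_x/2880$ samples of each row and satisfies $\mathbb P_Q(|I'|\le w)\ge1-\delta$. Suppose that $d(Q,Q')\le r$ and $|\rho(Q')-\rho(Q)|>w$.

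The event $\{\rho(Q')\in I'\}$ has probability at most $2\delta$ under $Q$ and at least $1-\delta$ under $Q'$. So the Hellinger affinity of the two data laws is at most $(1+\sqrt2)\sqrt\delta$. On the other hand, each $H_x^2\le1$, so the affinity is at least

$$\prod_x(1-H_x^2/2)^{N_x/2880}\ge e^{-r^2/2880}=\delta^{1/4}.$$

These bounds contradict each other for $\delta\le1/40$. ∎

Condition (1) and Lem. 1(b) give $q\ge0.99$. By Hoeffding's inequality, $|J|\ge3k/4$ except with probability $\delta/2$.

Condition (1) also gives $N_x\ge C\lambda\ge r^2$. The number of samples needed from row $x$ is Poisson with mean below $3N_x$. So no row needs more than $4N_x$, except with probability $\delta/4$.

Each entry and each row total of $\Lambda$ is compound Poisson with jumps at most 1. Let $X$ be one of these variables. By Bernstein's inequality,

$$|X-\mathbb EX|\le C\big(\sqrt{\lambda\,\mathbb EX}+\lambda\big)$$

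holds for all of them, except with probability $\delta/4$. In particular, the row totals exceed $N_x/2$.

A tree adds at most 1 to each entry and to each row total. So the square roots of the entries and totals of $\Lambda+T_j$ are within $C\sqrt\lambda$ of $\sqrt{N_xK_x(e)}$ and $\sqrt{N_x}$ respectively. Dividing shows that $Q_j\in\mathcal N(K)$ for $C_1$ large enough.

On these events $|I|\le\max_j|I_j|\le2\max_jm(Q_j)+2\delta$. Lem. 6 completes the proof. ∎

## D Explicit Bounds

### D.1 Proof of Lemma 3

We prove a slightly more general statement. Unprimed quantities refer to $Q$ and primed ones to $Q'$.

**Lemma 7.** *Let $Q,Q'\in\mathcal M$ with $d(Q,Q')\le\zeta$. For every $f\ge0$,*

$$\mu'f\le2\mu f+18\,\mathrm{sp}(Zf)\,\zeta^2/n' .\tag{4}$$

*Suppose also that $N_x\ge36\zeta^2\kappa_x$ for all $x$. Then $n'\ge n/4$, and the function $g(x)=(Q'_x-Q_x)(R+h\circ y)$ satisfies $\rho'-\rho=\mu'g$ and $\mu'|g|\le\phi_\zeta(Q)$.*

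*Proof.* For distributions $p,p'$ at Hellinger distance $H$, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Centering a function $v$ under $p$ and applying Cauchy–Schwarz gives

$$|(p'-p)v|\le2H\sqrt{\mathrm{Var}_p\,v}+\mathrm{sp}(v)H^2 .\tag{5}$$

Note also that $\sum_x\mu'(x)H_x^2\le\zeta^2/n'$.

*Step 1.* Shift $u=Zf$ into $[0,s]$, where $s=\mathrm{sp}(Zf)$. Put $\Delta=\mu'|(P'-P)u|$. Since $\mu'f-\mu f=\mu'(P'-P)u$, we have $\mu'f\le\mu f+\Delta$. Stationarity of $\mu'$ gives

$$\mu'\big(P'u^2-(P'u)^2\big)=\mu'\big(u^2-(P'u)^2\big)\le2s\,\mu'|u-P'u| .\tag{6}$$

Moreover, $\mu'|u-P'u|\le\mu'f+\mu f+\Delta\le2(\mu f+\Delta)$. Now apply (5) with the variance taken under $Q'_x$, followed by Cauchy–Schwarz. With $b=s\zeta^2/n'$,

$$\Delta\le4\sqrt{b(\mu f+\Delta)}+b\le\tfrac12(\mu f+\Delta)+9b .$$

Thus $\Delta\le\mu f+18b$, which proves (4).

*Step 2.* Let $x$ attain the minimum in $n'$, and take $f=\mathbf 1_x$ in (4). This gives $N_x/n'\le2N_x/n+N_x/(2n')$. Hence $n'\ge n/4$.

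*Step 3.* The identity $\rho'-\rho=\mu'g$ follows from $Q_x(R+h\circ y)=\rho+h(x)$. Let $f(x)=H_x\sqrt{V(x)}$. By (5),

$$\mu'|g|\le2\mu'f+(1+\mathrm{sp}(h))\zeta^2/n' .$$

Cauchy–Schwarz gives $\mu f\le\zeta\sqrt W$ and $\mathrm{sp}(Zf)\le\zeta\Gamma$. Inserting these in (4) and using Step 2 proves the claim. ∎

### D.2 Proof of Theorem 3

**Bounds in terms of $L$.** Let $G(x,z)$ be the expected number of visits to $z$ from $x$ before the option stops. By regeneration, $G(s_o,\cdot)=\bar\tau\mu$. So $G(f-\mu f)$ vanishes at $s_o$, solves the Poisson equation, and equals $Zf$ up to a constant. Hence

$$\mathrm{sp}(Zf)\le L\,\mathrm{sp}(f).$$

It follows that $\kappa_x\le L$, $\mathrm{sp}(h)\le L$, $V\le L^2$ and $\Gamma^2\le2L^4/\min_xN_x$. In particular, (1) holds.

Let $r_1^2=C_1SB\lambda\ge r^2$. Every $Q\in\mathcal N(K)$ has $d(Q,K)\le r_1$, and the hypothesis gives $N_x\ge72L^2r_1^2$.

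Now take any $Q$ with $d(Q,K)\le r_1$. Its rows are within total variation $H_x\le1/(2L)$ of those of $K$. Let $\tau$ be the expected time to stop under $K$, extended to outcomes and set to zero on stopping ones. Then $\tau(x)=1+K_x\tau\ge1/2+Q_x\tau$. Iterating shows that the expected time to stop under $Q$ is at most $2L$.

The bounds above therefore hold for $Q$ with $2L$ in place of $L$. So Lem. 7 applies at both $K$ and $Q$ with radius $r_1$, and $r_1\Gamma\le CL$ at both.

**Upper bound.** Let $Q\in\mathcal N(K)$. Quantities without a subscript refer to $K$. Put $v=h_Q-h$. Since $Q_x\le2K_x+2(\sqrt{Q_x}-\sqrt{K_x})^2$,

$$V_Q(x)\le4V(x)+16L^2H_x^2+2\,\mathrm{Var}_{Q_x}(v\circ y).$$

We bound the contribution of each term to $W_Q$, using $n_Q\ge n/4$.

For the first term, $\big(\sum_x\mu_Q(x)^2V(x)/N_x\big)^{1/2}$ is the maximum of $\mu_Qf$ over $f=a\sqrt V$ with $a\ge0$ and $\sum_xN_xa_x^2\le1$. Each such $f$ has $\mu f\le\sqrt W$ and $\mathrm{sp}(Zf)\le\Gamma$. By (4), the maximum is at most $2\sqrt W+CLr_1/n$.

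For the second term, $\sum_x\mu_Q(x)^2H_x^2/N_x\le16r_1^2/n^2$.

For the third term, let $g$ be as in Lem. 7 with base model $K$. Subtracting the two Poisson equations gives $v-P_Qv=g-\mu_Qg$. Since $|g|\le(1+L)H_x\le1$, we have $\mathrm{sp}(v)\le4L$. As in (6),

$$\sum_x\frac{\mu_Q(x)^2}{N_x}\mathrm{Var}_{Q_x}(v\circ y)\le\frac{64L}{n}\,\mu_Q|g|\le\frac{CL}n\Big(r_1\sqrt W+\frac{Lr_1^2}n\Big)\le C\Big(W+\frac{L^2r_1^2}{n^2}\Big).$$

Together these give $\sqrt{W_Q}\le C(\sqrt W+Lr_1/n)$, and so $\phi_r(Q)\le Cr(\sqrt W+Lr_1/n)$. On the events of App. C all $Q_j$ lie in $\mathcal N(K)$, which proves the upper bound.

**Lower bound.** Multiplying all quotas by $4\cdot2880$ changes $W$ and $n$ by constant factors. By Lem. 6 it therefore suffices to show that, for any quotas satisfying the hypothesis,

$$m(K)\ge r\sqrt W/2-18Lr^2/n .$$

We may assume that the right side is positive. Define

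$$\chi_x(e)=R(e)+h(y(e))-\rho-h(x),\qquad a_x=\frac{r\mu(x)}{N_x\sqrt W},\qquad Q_x=(1+a_x\chi_x)K_x .$$

Then $K_x\chi_x=0$, $|\chi_x|\le2L$ and $a_x\le1/(36L)$. So $Q$ is a model with the same supports as $K$. It satisfies $d(Q,K)^2\le\sum_xN_xa_x^2V(x)=r^2$.

Let $f(x)=a_xV(x)$. Then $\rho(Q)-\rho(K)=\mu_Qf$ and $\mu f=r\sqrt W$. Also $0\le f(x)\le rL/\sqrt{N_x}\le1$, so $\mathrm{sp}(Z_Qf)\le2L$. Applying (4) with base model $Q$ gives

$$r\sqrt W\le2\mu_Qf+36Lr^2/n,$$

which is the required bound. ∎
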